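\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nrank}{\mathrm{NumRank}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\tK}{\widetilde K}

\title{Can Large Gaussian Weights Prevent Rank Collapse\\ in Wide Graph Neural Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oversmoothing in graph neural networks can be understood as a collapse of the numerical rank of the node features. For saturating activations, existing collapse theorems need small or nonnegative weights, and large signed weights are known to keep the features from aligning. We determine how much numerical rank such weights can preserve. We study bias-free graph convolutional networks with independent centred Gaussian weights of arbitrary variance, inputs with positive inner products, and a class of order-preserving subhomogeneous activations that includes $\tanh$ and LeakyReLU. At infinite width and on every graph, we bound the long-run harmonic mean of the numerical rank over the layers in terms of the number of large eigenvalues of the graph and its degree irregularity. For mean aggregation, with nodes weighted by degree and second eigenvalue at most $\lambda$ in modulus, we find the exact worst-case value of this mean. It is finite if and only if $\lambda^2<2/\pi$, and is then the root $R>1$ of
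\[
\big(1+\lambda^2(R-1)\big)\sin\frac{\pi}{2R}=1 .
\]
This value is approached by $\tanh$ networks whose Dirichlet energy never decays. With an arbitrarily small loss, it is also an upper bound with high probability at large finite width, up to depths exponential in the width.
\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) alternate between averaging over neighbours and transforming the result. The averaging makes the nodes harder to tell apart, an effect called oversmoothing. The classical results show that the Dirichlet energy of the features, or an equivalent quantity, tends to zero when the weights are small enough \citep{oono,cai,wu}.

A vanishing energy is a narrow criterion. Following \citet{roth}, who linked oversmoothing to rank collapse, \citet{zhang} proposed to define it as convergence towards a matrix of low rank, not necessarily rank one. In their experiments, relaxations of the rank follow the loss of accuracy while energies do not. They prove that the numerical rank tends to one, whatever the size of the weights, in two settings. The first is linear networks with random weights, which are also studied by \citet{chen}. The second is nonlinear networks with \emph{nonnegative} weights, under an eigenvector condition on the activation and a contraction hypothesis. They leave general nonlinear networks open, and their convergence theorems do not cover a limit rank that is low but larger than one.

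For signed weights and saturating activations, the available evidence points away from collapse. Infinitely wide ReLU networks do align their features \citep{niu}. However, \citet{epping} showed by a linear stability analysis that wide networks with a saturating activation and large Gaussian weights enter a phase with no alignment, the graph analogue of the chaotic phase of \citet{poole}. They propose this phase as a remedy for oversmoothing. The two points of view thus lead to a concrete question: \emph{do large weights preserve the rank, or only the energy?}

We show that on sufficiently well-connected graphs they cannot preserve the numerical rank, and we find the exact spectral threshold. Our results concern bias-free networks with centred Gaussian weights and the activations of Definition~\ref{def:adm}. Unless stated otherwise, the width is infinite and the input features have positive inner products. Our contributions are the following.
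\begin{itemize}
\item We prove a sharp Gaussian inequality for order-preserving subhomogeneous activations (Lemma~\ref{lem:arcsine}). It yields a scale-invariant potential that plays, for signed weights, the role that the Hilbert distance plays for nonnegative ones.
\item On every graph, we bound the harmonic mean of the numerical rank over the layers through the large eigenvalues of the graph and its irregularity (Theorem~\ref{thm:general}). No eigenvector condition and no bound on the weights are needed.
\item For mean aggregation with degree-weighted nodes, we compute the exact worst-case long-run value of this mean as a function of the second eigenvalue $\lambda$ (Theorems~\ref{thm:main} and~\ref{thm:sharp}). It is finite precisely when $\lambda^2<2/\pi$, and the numerical rank is then bounded at every layer. Above the threshold it can be proportional to the number of nodes (Theorem~\ref{thm:extensive}).
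\item For mean aggregation, we extend the bounds below the threshold to large finite widths that need only grow logarithmically with the depth (Theorem~\ref{thm:finite}). For small $\lambda$ and inputs with a sufficiently large mean component, the width can be independent of the size of the graph (Theorem~\ref{thm:narrow}).
\end{itemize}

\section{Background}

\subsection{Graph Convolutional Networks}

We consider networks
\begin{equation}\label{eq:gnn}
X^{(l+1)}=\sigma\big(AX^{(l)}W^{(l)}\big)
\end{equation}
on $N$ nodes, with $\sigma$ applied entrywise. We assume that $A$ has nonnegative entries, and that there are a positive probability vector $\nu$ and a positive vector $u$ with
\[
\nu_iA_{ij}=\nu_jA_{ji},\qquad Au=u,\qquad \textstyle\sum_i\nu_iu_i^2=1 .
\]
The eigenvalues of $A$ are then real and can be ordered as $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$. Whenever it appears, $\lambda\in(0,1)$ denotes an upper bound on $|\lambda_2|$. We set
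\[
p_i=\nu_iu_i^2,\qquad \eta=\exp\Big(\sum_ip_i\log u_i^2\Big).
\]
Since $\log\eta$ is the relative entropy of $p$ with respect to $\nu$, we have $\eta\ge1$, with equality exactly when $u$ is constant.

Let $\tilde A$ be the adjacency matrix of an undirected graph with self-loops, and let $\tilde D$ be its degree matrix. The two standard examples are as follows.
\begin{itemize}
\item \emph{Symmetric normalization (GCN):} $A=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. Here $\nu$ is uniform and $u_i^2$ is the degree of node $i$ divided by the mean degree. By Jensen's inequality, $\eta-1$ is at most the squared coefficient of variation of the degrees.
\item \emph{Mean aggregation:} $A=\tilde D^{-1}\tilde A$. Here $\nu$ is proportional to the degrees and $\eta=1$.
\end{itemize}
The two coincide on regular graphs.

\subsection{Activations and Weights}

\begin{definition}\label{def:adm}
An activation $\sigma$ is \emph{admissible} if $\sigma(0)=0$ and
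\[
\sigma(x)=\psi(x),\qquad\sigma(-x)=-\alpha\psi(x)\qquad(x>0),
\]
where $\alpha\in[0,1]$, the function $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\psi(x)/x$ is nonincreasing.
\end{definition}

The two conditions on $\psi$ are order preservation and subhomogeneity, as in \citet{zhang}. Admissible activations include $\tanh$, erf, hard $\tanh$, softsign, sign, ReLU, LeakyReLU and the identity. Throughout, $\sigma$ is admissible and $h(t)=\E\,\sigma(\sqrt t\,g)^2$ with $g\sim\mathcal N(0,1)$. Note that $h$ is nondecreasing and $h(t)/t$ is nonincreasing.

The matrix $X^{(l)}$ has $d_l$ columns, with $d_l=d$ for $l\ge1$. All weights are independent, and the entries of $W^{(l)}$ have law $\mathcal N(0,s_l^2/d_l)$. The \emph{gains} $s_l>0$ are arbitrary. Let $K^{(l)}=X^{(l)}X^{(l)\top}/d_l$. Given $K^{(l)}$, the matrix $K^{(l+1)}$ is an average of $d$ independent terms. The \emph{infinite-width network} replaces this average by its mean \citep{niu,epping}:
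\begin{equation}\label{eq:kernel}
K^{(l+1)}=\E\,\sigma(z)\sigma(z)^\top,\qquad z\sim\mathcal N\big(0,\,s_l^2AK^{(l)}A^\top\big).
\end{equation}
Except in Theorem~\ref{thm:narrow}, \emph{we assume that all entries of $K^{(0)}$ are positive}. This holds, for instance, for the positive features considered by \citet{zhang}.

\subsection{Oversmoothing Metrics}

For a nonzero positive semidefinite $K$, let $\widehat K_{ij}=\sqrt{\nu_i\nu_j}\,K_{ij}$ and
\[
T(K)=\sum_i\nu_iK_{ii},\quad M(K)=\sum_{i,j}\nu_i\nu_ju_iu_jK_{ij},\quad
\mu(K)=\frac{M(K)}{T(K)},\quad \Nrank(K)=\frac{T(K)}{\|\widehat K\|_2}.
\]
For uniform $\nu$ and $K\propto XX^\top$, the last quantity is the usual numerical rank $\|X\|_F^2/\|X\|_2^2$. For mean aggregation it is the degree-weighted version, which is within a factor $\max_i\nu_i/\min_i\nu_i$ of the usual one. The quantity $1-\mu(K)$ is the normalized projection energy, that is, the share of the squared norm of the features that is orthogonal to $u$. On a connected graph it is equivalent to the normalized Dirichlet energy \citep[Lemma~A.1]{zhang}.

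We summarize the first $L$ layers by the harmonic mean
\[
\bar r_L=\Big(\frac1L\sum_{l=0}^{L-1}\frac1{\Nrank(K^{(l)})}\Big)^{-1}.
\]
Thus $1/\bar r_L$ is the average share of the squared norm that is carried by the top singular direction.

\section{Signed Weights: What Can Go Wrong}

With nonnegative weights, the feature columns stay in the positive cone, and the layers considered by \citet{zhang} do not increase their Hilbert distance to $u$. With signed weights the cone is lost after one layer, and convergence to rank one can fail. To see why, note that at large gain $\tanh$ approaches the sign function. By the formula of \citet{sheppard}, the signs of two centred jointly Gaussian variables with correlation $\rho$ have correlation
\[
\kappa(\rho)=\frac2\pi\arcsin\rho .
\]
The slope of $\kappa$ at $\rho=1$ is infinite. The activation can therefore separate nearly aligned features faster than any fixed spectral gap brings them together.

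At $\rho=0$, however, the slope is $2/\pi$. This suggests that a weak component shared by all nodes keeps at least the fraction $2/\pi$ of its relative weight under the activation, while aggregation multiplies that weight by about $\lambda^{-2}$ or more. The numerical rank should thus be governed by the behaviour near zero correlation, whereas the decay of the energy is governed by the behaviour near full correlation.

This reasoning cannot be applied to the numerical rank layer by layer, because the nodes have different variances. If the entries of $z$ are independent and one has a huge variance, then the covariance of $z$ has numerical rank close to one, while that of $\operatorname{sign}(z)$ is the identity. We need a quantity that accounts for correlations and variances together.

\section{A Substitute for the Hilbert Distance}

Our first result says that, once unequal variances are accounted for, no admissible activation decorrelates more than the sign function. The longer proofs of this and the next section are in Appendix~\ref{app:proofs}.

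\begin{lemma}\label{lem:arcsine}
Let $(z_1,z_2)$ be a centred Gaussian vector with variances $t_1,t_2>0$ and correlation $\rho\in[0,1]$. For every admissible $\sigma$,
\[
\frac{\E\,\sigma(z_1)\sigma(z_2)}{h(t_1)+h(t_2)}\ \ge\ \kappa(\rho)\,\frac{\sqrt{t_1t_2}}{t_1+t_2}.
\]
Equality holds for $\sigma=\operatorname{sign}$ and $t_1=t_2$.
\end{lemma}

In particular, all the matrices in \eqref{eq:kernel} have positive entries. Positivity is lost for the features but survives for their inner products, which allows the following definition. For a function $f$ on pairs of nodes, write $\avg f=\sum_{i,j}p_ip_jf_{ij}$.

\begin{definition}
Let $K$ be positive semidefinite with positive entries, and put $f_{ij}=K_{ij}/(u_iu_j)$. We define
\[
G(K)=\exp\avg{\log f},\qquad \cR(K)=T(K)/G(K).
\]
\end{definition}

Like the Hilbert distance, $\cR$ is scale invariant. Since $G(K)\le\avg f=M(K)\le\|\widehat K\|_2$, it satisfies
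\begin{equation}\label{eq:chain}
1\le\Nrank(K)\le1/\mu(K)\le\cR(K).
\end{equation}
Geometric means with weights given by the Perron vector are a classical way to handle diagonal rescalings of a nonnegative matrix \citep{friedland}. Here the rescaling comes from the activation.

Let $H(c)=c/\kappa(c)$ for $c\in(0,1]$, and $H(0)=\pi/2$. This function decreases from $\pi/2$ to $1$.

\begin{proposition}\label{prop:step}
Let $K$ be positive semidefinite with positive entries.
\begin{enumerate}
\item[(a)] Let $\tK=AKA^\top$ and $q=T(\tK)/T(K)$. Then $\mu(\tK)=\mu(K)/q$ and $\cR(\tK)\le q\,\cR(K)$. Moreover, for every $\tau\ge0$,
\[
q\le\lambda_2^2+(1-\lambda_2^2)\mu(K),\qquad q\le\tau+\frac{\sum_i(\lambda_i^2-\tau)_+}{\Nrank(K)} .
\]
\item[(b)] Let $K'=\E\,\sigma(z)\sigma(z)^\top$ with $z\sim\mathcal N(0,s^2K)$ and any $s>0$. Then
\[
\cR(K')\le\eta^2H(\mu(K))\,\cR(K)\le\tfrac\pi2\,\eta^2\,\cR(K).
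\]
\item[(c)] If $|\lambda_2|\le\lambda<1$ and $\varepsilon\in(0,1)$, then $\cR(AKA^\top)\le(\lambda^2+\varepsilon)\cR(K)+C$, where $C$ depends only on $\lambda$ and $\varepsilon$.
\end{enumerate}
\end{proposition}

For a strictly subhomogeneous activation, the eigenvector condition of \citet{zhang} holds exactly when $\eta=1$. Part (b) shows that its failure costs at most a factor $\eta^2$ per layer.

\section{The Numerical Rank of Deep Nonlinear Networks}

We write $\cR_l=\cR(K^{(l)})$ and $\mu_l=\mu(K^{(l)})$, and we let $q_l$ be the factor $q$ of Proposition~\ref{prop:step} for $K^{(l)}$.

\subsection{Arbitrary Graphs}

\begin{theorem}\label{thm:general}
Consider the infinite-width network with any admissible activation and any gains. Put $a_L=\frac2\pi\eta^{-2}\cR_0^{-1/L}$. For every $L\ge1$ and $0\le\tau<a_L$,
\[
\bar r_L\le\frac{\sum_i(\lambda_i^2-\tau)_+}{a_L-\tau}.
\]
\end{theorem}

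\begin{proof}
Proposition~\ref{prop:step} gives $\cR_{l+1}\le\frac\pi2\eta^2q_l\cR_l$. Since $\cR_L\ge1$, the geometric mean of $q_0,\dots,q_{L-1}$ is at least $a_L$. By part (a), their arithmetic mean is at most $\tau+\sum_i(\lambda_i^2-\tau)_+/\bar r_L$.
\end{proof}

The numerator is at most the number of eigenvalues of modulus above $\sqrt\tau$, which is the \emph{threshold rank} of \citet{arora}. For example, if a regular graph has $k$ communities in the sense that $|\lambda_{k+1}|\le1/2$, then $\limsup_L\bar r_L\le2k$. The input enters only through $\cR_0^{1/L}$, so its effect on the bound fades after a number of layers of order $\log\cR_0$.

\subsection{The Sharp Threshold}

For $0<\lambda<\sqrt{2/\pi}$, let $R_*(\lambda)$ be the unique solution $R>1$ of
\begin{equation}\label{eq:Rstar}
\big(1+\lambda^2(R-1)\big)\sin\frac{\pi}{2R}=1 .
\end{equation}
Existence and uniqueness are shown in Appendix~\ref{app:main}. For $\sqrt{2/\pi}\le\lambda<1$ we set $R_*(\lambda)=\infty$.

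\begin{theorem}\label{thm:main}
Suppose that $|\lambda_2|\le\lambda$ and $\eta^2\lambda^2<2/\pi$. Consider the infinite-width network with any admissible activation and any gains.
\begin{enumerate}
\item[(a)] There are $C<\infty$ and $\beta\in(0,1)$, depending only on $\lambda$ and $\eta$, such that
\[
\Nrank(K^{(l)})\le C+\beta^l\cR_0\qquad\text{for every }l.
\]
\item[(b)] If $\eta=1$, then $\limsup_{L\to\infty}\bar r_L\le R_*(\lambda)$.
\end{enumerate}
\end{theorem}

For example, $R_*=2$ when $\lambda^2=\sqrt2-1$, and $R_*=3$ when $\lambda^2=1/2$. The theorem also applies to sparse graphs. By \citet{friedman}, the GCN matrix of a random $k$-regular graph satisfies $|\lambda_2|\le(1+2\sqrt{k-1})/(k+1)+o(1)$ with probability tending to one as $N\to\infty$. This is below $\sqrt{2/\pi}\approx0.798$ for every $k\ge6$.

For $\eta=1$, neither the threshold nor the function $R_*$ can be improved.

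\begin{theorem}\label{thm:sharp}
Let $\lambda\in(0,1)$ and $1<R<R_*(\lambda)$. There are $s_*>0$ and arbitrarily large unweighted regular graphs, whose GCN matrices satisfy $|\lambda_2|\le\lambda$, with the following property. For a suitable $K^{(0)}$ with positive entries, the infinite-width $\tanh$ network with any gains $s_l\ge s_*$ satisfies
\[
\Nrank(K^{(l)})\ge R,\qquad 1-\mu_l\ge1-1/R,\qquad T(K^{(l)})\ge1/2\qquad\text{for every }l.
\]
\end{theorem}

Hence $R_*(\lambda)$ is exactly the supremum of $\limsup_L\bar r_L$ over all the networks we consider with $\eta=1$ and $|\lambda_2|\le\lambda$. The two theorems also separate the two notions of oversmoothing. For $\lambda^2=1/2$, they give networks on arbitrarily large graphs whose normalized projection energy never falls below $0.66$, and for which $\limsup_L\bar r_L\le3$.

Above the threshold, large weights can preserve a numerical rank of the largest possible order. This happens whenever each node keeps enough of its own feature and no single neighbour has much influence.

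\begin{theorem}\label{thm:extensive}
For every $w\in(\sqrt{2/\pi},1)$ there are $\varepsilon,c,s_*>0$ with the following property. Let $A$ be symmetric and stochastic, with $A_{ii}\ge w$ and $A_{ij}\le\varepsilon$ for $i\ne j$, and let $\nu$ be uniform. Let $K^{(0)}$ have unit diagonal and off-diagonal entries in $(0,\varepsilon]$. Then the infinite-width $\tanh$ network with gains $s_l\ge s_*$ satisfies $\liminf_l\Nrank(K^{(l)})\ge cN$.
\end{theorem}

Consider, for instance, $A=wI+(1-w)P$, where $P$ is the simple random walk on a random regular graph whose degree is a large enough constant, depending on $w$. For weakly correlated inputs and large gains, the deep $\tanh$ network has numerical rank $O(1)$ if $w<\sqrt{2/\pi}$, and numerical rank of order $N$ if $w>\sqrt{2/\pi}$.

\subsection{Finite Width}

The potential absorbs the sampling error of each layer, so these errors do not accumulate. Put $\nu_*=\min_i\nu_i$ and $\varphi=\min_{i,j}K^{(0)}_{ij}/\max_iK^{(0)}_{ii}$.

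\begin{theorem}\label{thm:finite}
Let $\eta=1$, $|\lambda_2|\le\lambda<\sqrt{2/\pi}$ and $\varepsilon>0$. There are $c,C>0$ and $\beta\in(0,1)$, depending only on $\lambda$ and $\varepsilon$, such that the following holds for the width-$d$ network \eqref{eq:gnn} with any admissible activation and any gains. With probability at least $1-2N^2L\exp(-c\,\nu_*^6\varphi^2d)$,
\[
\Nrank(K^{(l)})\le C+\beta^l\cR_0\qquad\text{for all }l\le L,
\]
and, provided that $L\ge C\log\cR_0$, also $\bar r_L\le R_*(\lambda)+\varepsilon$.
\end{theorem}

On an unweighted graph the required width is polynomial in $N$ and $1/\varphi$, and logarithmic in $L$. On strong expanders, the dependence on $N$ and the sign condition on the input can both be removed, at the price of the sharp constant.

\begin{theorem}\label{thm:narrow}
There are absolute constants $c,C>0$ with the following property. Let $\eta=1$, $|\lambda_2|\le\lambda\le c$ and $0<\delta\le c$. Let the input, of any signs, satisfy $\mu_0>0$ and $\lambda^2(1/\mu_0-1)\le c^2$. For any admissible activation and any gains, with probability at least $1-4Le^{-c\delta^2d}$, the width-$d$ network satisfies
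\[
\Nrank(K^{(l)})\le1+C(\lambda^2+\delta)+2^{1-l}\qquad\text{for all }1\le l\le L.
\]
\end{theorem}

\section{Conclusion}

In wide GNNs with Gaussian weights, keeping the energy away from zero and keeping the numerical rank large are different tasks. A large gain can achieve the first on graphs where no gain and no admissible activation achieves the second. For mean aggregation and positively correlated inputs, the spectral condition that forces a bounded numerical rank is exactly $\lambda^2<2/\pi$, and \eqref{eq:Rstar} gives the worst-case long-run value. This places the low-rank definition of oversmoothing of \citet{zhang} on a rigorous footing for nonlinear networks with signed weights. It remains open whether the sharp bound holds at all depths with a width independent of the size of the graph, and whether it has an analogue for attention.

\appendix

\section{Proofs of the main results}\label{app:proofs}

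\subsection{Proof of Lemma~\ref{lem:arcsine}}

\paragraph{Reduction to odd activations.}
Let $I_\pm=\E[\psi(|z_1|)\psi(|z_2|);\,z_1>0,\ \pm z_2>0]$. By symmetry,
\[
\E\,\sigma(z_1)\sigma(z_2)=(1+\alpha^2)I_+-2\alpha I_-\ge\frac{1+\alpha^2}2\,(2I_+-2I_-).
\]
The last bracket is the value of the left side for $\alpha=1$. Likewise, $h$ equals $(1+\alpha^2)/2$ times its value for $\alpha=1$. We may therefore assume that $\sigma$ is odd.

We claim that
\begin{equation}\label{eq:bilinear}
\E\,\sigma(z_1)\sigma(z_2)\ge\kappa(\rho)\,\E\,\sigma(\sqrt{t_1}g)\sigma(\sqrt{t_2}g).
\end{equation}
This implies the lemma. Indeed, if $t_1\le t_2$, the ratio $\sigma(\sqrt{t_2}g)/\sigma(\sqrt{t_1}g)$ lies in $[1,\sqrt{t_2/t_1}]$. As $x/(1+x^2)$ decreases on $[1,\infty)$, we have pointwise
\[
\sigma(\sqrt{t_1}g)\sigma(\sqrt{t_2}g)\ge\frac{\sqrt{t_1t_2}}{t_1+t_2}\Big(\sigma(\sqrt{t_1}g)^2+\sigma(\sqrt{t_2}g)^2\Big).
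\]

\paragraph{Reduction to the circle.}
Write $\rho=\cos\theta$ with $\theta\in[0,\pi/2]$, so that $\kappa(\rho)=1-2\theta/\pi$. In polar coordinates, $z_1=\sqrt{t_1}\,r\sin\omega$ and $z_2=\sqrt{t_2}\,r\sin(\omega+\theta)$, with $\omega$ uniform and independent of $r$. Fix $r>0$ and set $f_j(\omega)=\sigma(\sqrt{t_j}\,r\sin\omega)$. For \eqref{eq:bilinear} it suffices to prove
\begin{equation}\label{eq:circle}
\int_0^\pi f_1(\omega)f_2(\omega+\theta)\,d\omega\ge\Big(1-\frac{2\theta}\pi\Big)\int_0^\pi f_1(\omega)f_2(\omega)\,d\omega .
\end{equation}
On $(0,\pi/2]$, the function $f_j$ is nondecreasing and $f_j(a)/a$ is nonincreasing. In particular $f_j$ is continuous there. Let $m_j$ be the measure on $[0,\pi/2]$ with $m_j([0,a])=f_j(a)$ for $a>0$. Its only possible atom is at $0$. Let $\chi_a$ be the indicator of $[a,\pi-a]$ on $[0,\pi)$, extended by $\chi_a(\omega+\pi)=-\chi_a(\omega)$. Then $f_j=\int\chi_a\,dm_j(a)$ almost everywhere.

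The overlap $\int_0^\pi\chi_a(\omega)\chi_b(\omega+\theta)\,d\omega$ is symmetric in $a$ and $b$. For $a\le b$, it is the length of $[b+\theta,\pi-b+\theta]\cap[a,\pi-a]$ minus the length of $[b+\theta,\pi-b+\theta]\cap[\pi+a,2\pi-a]$, which is
\[
\pi-2b-(\theta-b+a)_++(\theta+a+b-\pi)_+-(\theta-a-b)_+ .
\]
The difference between the two sides of \eqref{eq:circle} is therefore $\iint k\,dm_1\,dm_2$, where $k$ is symmetric and, for $a\le b$,
\[
k(a,b)=\frac{2\theta}\pi(\pi-2b)-(\theta-b+a)_+-(\theta-a-b)_++(\theta+a+b-\pi)_+ .
\]

\paragraph{Positivity of the integral.}
For almost every $a\in(0,b)$,
\[
\partial_ak(a,b)=-\mathbf 1\{a>b-\theta\}+\mathbf 1\{a<\theta-b\}+\mathbf 1\{a>\pi-\theta-b\}\le0,
\]
because the last two conditions exclude each other and each implies the first. Moreover $m_j([0,a])/m_j([0,b])\ge a/b$. Thus the normalized restriction of $m_j$ to $[0,b]$ is stochastically smaller than the uniform law, and for $b>0$
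\[
\int_{[0,b]}k(a,b)\,dm_j(a)\ge\frac{f_j(b)}b\int_0^bk(a,b)\,da .
\]
With $y=2b\in(0,\pi]$, the last integral equals
\[
J(y)=\frac{\theta y(\pi-y)}\pi-\frac{\theta^2}2+\frac{(\theta-y)_+^2}2+\frac{(\theta-\pi+y)_+^2}2 .
\]
We have $J(y)=J(\pi-y)$. For $0\le y\le\theta$ we get $J(y)=y^2(\frac12-\frac\theta\pi)\ge0$. For $\theta\le y\le\pi/2$ we get $J(y)\ge\theta y/2-\theta^2/2\ge0$. Hence the integral of $k$ over each of the regions $\{a\le b\}$ and $\{b\le a\}$ is nonnegative. Their intersection carries mass only at the origin, where $k$ vanishes. This proves \eqref{eq:circle}. The equality case is Sheppard's formula. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

Let $f_{ij}=K_{ij}/(u_iu_j)$, so that $T(K)=\sum_ip_if_{ii}$. The matrix $P_{ij}=A_{ij}u_j/u_i$ is stochastic, reversible with respect to $p$, and similar to $A$. The operator $Q=P\otimes P$ acts on functions of pairs and preserves $\avg\cdot$. Its norm on the mean-zero functions in $L^2(p\otimes p)$ is $|\lambda_2|$.

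\paragraph{Part (a).}
We have $\tK_{ij}/(u_iu_j)=(Qf)_{ij}$. Hence $M(\tK)=M(K)$, and Jensen's inequality gives $G(\tK)\ge G(K)$. This proves the first two claims.

Let $e_i$ be orthonormal eigenvectors of the symmetric matrix $(\sqrt{\nu_i/\nu_j}\,A_{ij})$, with $e_1=(\sqrt{\nu_i}\,u_i)_i$. Then $q=\sum_i\lambda_i^2x_i$, where $x_i=e_i^\top\widehat Ke_i/T(K)$. The $x_i$ are nonnegative, sum to one, are at most $1/\Nrank(K)$, and $x_1=\mu(K)$. Both bounds on $q$ follow. These bounds and the identity $M(\tK)=M(K)$ do not use the positivity of the entries.

\paragraph{Part (b).}
By scale invariance we may take $s=1$. Put $t_i=K_{ii}$, $h_i=h(t_i)$ and $\rho_{ij}=K_{ij}/\sqrt{t_it_j}$. Lemma~\ref{lem:arcsine} reads
\begin{equation}\label{eq:entry}
\frac{K_{ij}}{K'_{ij}}\le H(\rho_{ij})\,\frac{t_i+t_j}{h_i+h_j}.
\end{equation}
Let $\hat t_i=t_i/T(K)$, $\hat h_i=h_i/T(K')$ and $w_{ij}=(\hat t_i+\hat t_j)/(\hat h_i+\hat h_j)$. Taking logarithms and averaging gives
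\begin{equation}\label{eq:split}
\log\frac{\cR(K')}{\cR(K)}\le\avg{\log H(\rho)}+\avg{\log w}.
\end{equation}

For the first term, note that
\[
\frac1{H(\sqrt x)}=\frac2\pi\int_0^1(1-xy^2)^{-1/2}\,dy
\]
is increasing and log-convex in $x\in[0,1]$, being an integral of such functions. By the Cauchy--Schwarz inequality, $M(K)=\avg{\rho_{ij}\sqrt{f_{ii}f_{jj}}}\le\avg{\rho^2}^{1/2}T(K)$. Jensen's inequality now gives
\[
\avg{\log H(\rho)}\le\log H\big(\avg{\rho^2}^{1/2}\big)\le\log H(\mu(K)).
\]

For the second term, put $v_i=\sum_j\nu_j/(\hat h_i+\hat h_j)$. Then
\[
\sum_{i,j}\nu_i\nu_jw_{ij}-1=2\sum_i\nu_i(\hat t_i-\hat h_i)\,v_i .
\]
Order the nodes by increasing $t_i$. Since $h$ is nondecreasing, $v_i$ is nonincreasing. Since $t/h(t)$ is nondecreasing, $\hat t_i-\hat h_i$ changes sign at most once, from negative to positive. This difference has $\nu$-mean zero, so we may subtract from every $v_i$ its value at the sign change. Each term is then nonpositive, and so $\sum\nu_i\nu_jw_{ij}\le1$. By Jensen's inequality,
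\[
\avg{\log w}-2\log\eta=\avg{\log\frac{w_{ij}}{u_i^2u_j^2}}\le\log\sum_{i,j}\nu_i\nu_jw_{ij}\le0 .
\]
Inserting both estimates in \eqref{eq:split} proves (b).

\paragraph{Part (c).}
Normalize $M(K)=1$. By part (a), $T(\tK)\le\lambda^2T(K)+1$ and $G(\tK)\ge G(K)$, so
\[
\cR(\tK)\le\lambda^2\cR(K)+1/G(\tK).
\]
If $\mu(K)\le\varepsilon$, then $1/G(\tK)\le1/G(K)=\mu(K)\cR(K)\le\varepsilon\cR(K)$, and we are done.

Suppose that $\mu(K)>\varepsilon$, and write $\Pr$ for the measure $p\otimes p$. We have $\avg f=1$ and $\avg{f^2}\le T(K)^2\le\varepsilon^{-2}$. The Paley--Zygmund inequality gives $\Pr(f\ge1/2)\ge\varepsilon^2/4$. We apply the expansion argument of \citet{tanner} to the sublevel sets of $f$. Put $\gamma=(1-\lambda^2)\varepsilon^2/4$. For $0<x<1/2$, let $S=\{f<x\}$ and $m=\Pr(S)\le1-\varepsilon^2/4$. Then
\[
\avg{(Q\mathbf 1_S)^2}\le m^2+\lambda^2m(1-m)\le(1-\gamma)m .
\]
At any pair where $Qf<\gamma x/4$, we have $Q\mathbf 1_S>1-\gamma/4$. Therefore
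\[
\Pr\big(Qf<\gamma x/4\big)\le\frac{1-\gamma}{(1-\gamma/4)^2}\,m\le(1-\gamma/2)\Pr(f<x).
\]
Integrating against $dx/x$ over $(0,1/2)$ yields
\[
\avg{\log_+\frac\gamma{8Qf}}\le(1-\gamma/2)\avg{\log_+\frac1{2f}}\le(1-\gamma/2)\Big(1+\log\frac1{G(K)}\Big),
\]
where we used $\log_+(1/f)=\log_+f-\log f\le f-\log f$. As $1/G(K)\le\cR(K)$, we obtain
\[
\frac1{G(\tK)}\le\frac{8e}\gamma\,\cR(K)^{1-\gamma/2}\le\varepsilon\cR(K)+C(\lambda,\varepsilon).
\]
This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For (a), choose $\varepsilon$ such that $\beta=\frac\pi2\eta^2(\lambda^2+\varepsilon)<1$. Parts (b) and (c) of Proposition~\ref{prop:step} give
\begin{equation}\label{eq:drift}
\cR_{l+1}\le\beta\cR_l+C',
\end{equation}
with $C'$ depending only on $\lambda$ and $\eta$. It remains to iterate and use \eqref{eq:chain}.

For (b), define for $m\in[0,1]$
\[
q(m)=\lambda^2+(1-\lambda^2)m,\qquad \Phi(m)=q(m)\,H\Big(\frac m{q(m)}\Big),
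\]
so that $\Phi(m)=m/\kappa(m/q(m))$ for $m>0$. From $H(\sin x)=\frac\pi2\frac{\sin x}x$ we get
\[
H'(\sin x)=-\frac\pi2\,\frac{\tan x-x}{x^2}.
\]
The Taylor coefficients of $\tan$ are nonnegative, so this derivative decreases on $(0,\pi/2)$, and it tends to $-\infty$. Thus $H$ is concave. Its perspective $(m,q)\mapsto qH(m/q)$ is then concave, and so is $\Phi$. Furthermore,
\[
\Phi(0)=\tfrac\pi2\lambda^2,\qquad\Phi(1)=1,\qquad\Phi'(1^-)=-\infty .
\]
If $\lambda^2<2/\pi$, there is consequently a unique $m_*\in(0,1)$ with $\Phi(m_*)=1$. With $R=1/m$, the equation $\Phi(m)=1$ is \eqref{eq:Rstar}, so $m_*=1/R_*(\lambda)$. If $\lambda^2\ge2/\pi$, we put $m_*=0$. In both cases
\begin{equation}\label{eq:sign}
\Phi<1\ \text{ on }[0,m_*),\qquad\Phi>1\ \text{ on }(m_*,1).
\end{equation}

Let $\eta=1$. Parts (a) and (b) of Proposition~\ref{prop:step}, with $q_l\le q(\mu_l)$, give
\begin{equation}\label{eq:product}
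\frac{\cR_{l+1}}{\cR_l}\le q_lH\Big(\frac{\mu_l}{q_l}\Big)=\frac{\mu_l}{\kappa(\mu_l/q_l)}\le\Phi(\mu_l).
\end{equation}
Let $\bar\mu_L=\frac1L\sum_{l<L}\mu_l$. By concavity, the AM--GM inequality and $\cR_L\ge1$,
\[
\Phi(\bar\mu_L)\ge\Big(\prod_{l<L}\Phi(\mu_l)\Big)^{1/L}\ge\cR_0^{-1/L}.
\]
By \eqref{eq:sign}, every limit point of $\bar\mu_L$ is at least $m_*$. Finally, $\bar r_L\le1/\bar\mu_L$ by \eqref{eq:chain}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

For a centred Gaussian pair with correlation $\rho\in[0,1)$, the density at $(x,y)$ is at least the density at $(x,-y)$ whenever $x,y>0$. Since $\tanh$ is odd and $0\le\tanh\le1$ on $(0,\infty)$, Sheppard's formula gives
\begin{equation}\label{eq:tanh}
0\le\E\tanh(z_1)\tanh(z_2)\le\kappa(\rho).
\end{equation}
This is also true for $\rho=1$. Moreover, $h(t)\to1$ as $t\to\infty$.

\paragraph{A weighted example.}
Let $J_n$ be the $n\times n$ all-ones matrix, and take $A=\lambda I+(1-\lambda)J_n/n$. Put $m=1/R$. By \eqref{eq:sign}, $\kappa(m/q(m))<m$. We can thus choose $\delta\in(0,1/2)$ and $n_0$ such that
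\begin{equation}\label{eq:trap}
\frac{\kappa(m/q(m))}{1-\delta}+\frac1{n_0}<m .
\end{equation}
Choose $s_*$ with $h(s_*^2\lambda^2/2)>1-\delta$, and let $n\ge n_0$.

The recursion \eqref{eq:kernel} preserves the form $K=v\big((1-r)I+rJ_n\big)$ with $0<r\le1$. For such matrices,
\[
1/\Nrank(K)=\mu(K)=r+(1-r)/n .
\]
Start from $v=1$ and $r>0$ small enough that $\mu\le m$. Suppose that $v\ge1/2$ and $\mu\le m$ at some layer. Then $AKA$ has diagonal entries $vq(\mu)\ge\lambda^2/2$, and its off-diagonal correlation is at most $\mu/q(\mu)\le m/q(m)$. At the next layer we therefore have $v\ge1-\delta$, and \eqref{eq:tanh} and \eqref{eq:trap} give $\mu\le m$. The three claimed bounds follow by induction.

The inequalities defining $\delta,n_0,s_*$ are strict. Hence the same constants work for the matrix $\lambda'I+(1-\lambda')J_n/n$ for every $\lambda'$ in some interval $(\lambda_0,\lambda)$ with $0<\lambda_0<\lambda$.

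\paragraph{An unweighted example.}
Choose $n\ge n_0$ and an integer $j\ge2$ with $(j-1)/(j+n-1)\in(\lambda_0,\lambda)$. For a prime $b\equiv1\pmod{2j}$, let $B$ be the adjacency matrix of the Cayley graph of $\mathbb Z_b$ generated by the nonzero $j$-th powers. This graph is undirected and has degree $k=(b-1)/j$. By the classical bound on Gauss sums, its other eigenvalues have modulus at most $\sqrt b$. The matrix
\[
\tilde A=I_n\otimes J_b+(J_n-I_n)\otimes B
\]
is the adjacency matrix, with self-loops, of a regular graph on $n$ blocks of $b$ nodes. On vectors that are constant on blocks, its GCN matrix acts as $\lambda'I+(1-\lambda')J_n/n$, where
\[
\lambda'=\frac{b-k}{b+(n-1)k}\longrightarrow\frac{j-1}{j+n-1}\qquad(b\to\infty).
\]
Its remaining eigenvalues have modulus at most $n/\sqrt b$. For all large such primes, $\lambda'\in(\lambda_0,\lambda)$ and $|\lambda_2|\le\lambda$. Inputs that are constant on blocks reproduce the weighted example, with the same values of $T$, $\mu$ and $\Nrank$. \qed

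\subsection{Proof of Theorem~\ref{thm:extensive}}

Since $\kappa(\rho)/\rho\to2/\pi<w^2$ as $\rho\to0$, we can choose $\rho_0,\delta\in(0,1)$ such that
\[
m=\rho_0w^2(1-\delta)\qquad\text{satisfies}\qquad a=\kappa(\rho_0)/m<1 .
\]
Let $\varepsilon=\min\{am,(1-a)m/2\}$, and choose $s_*$ with $h(s_*^2w^2(1-\delta))\ge1-\delta$.

We show by induction that $K=K^{(l)}$ has diagonal entries in $[1-\delta,1]$ and off-diagonal entries in $[0,am]$. If so, then $\tK=AKA$ satisfies
\[
\tK_{ii}\ge w^2(1-\delta),\qquad \tK_{ij}\le am+(A^2)_{ij}\le am+2\varepsilon\le m\quad(i\ne j).
\]
Its off-diagonal correlations obey $\rho_{ij}\le\rho_0\tK_{ij}/m\le\rho_0$. By \eqref{eq:tanh} and the convexity of $\kappa$,
\[
0\le K^{(l+1)}_{ij}\le\frac{\kappa(\rho_0)}{\rho_0}\rho_{ij}\le a\tK_{ij}\le am\qquad(i\ne j).
\]
The diagonal bounds follow from the choice of $s_*$, which completes the induction.

We have also shown that $0\le K^{(l+1)}\le I+aAK^{(l)}A$ entrywise. Hence $\|K^{(l+1)}\|_2\le1+a\|K^{(l)}\|_2$, and $\liminf_l\Nrank(K^{(l)})\ge(1-a)(1-\delta)N$. \qed

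\subsection{Proof of Theorem~\ref{thm:finite}}

We use Bernstein's inequality \citep[Section~2.8]{vershynin} in the following form. If $d$ independent copies of a random variable have subexponential norm at most $C_0$, then for $0<x\le1$ their average deviates from its mean by more than $x$ with probability at most $2e^{-c_0x^2d}$, where $c_0>0$ depends only on $C_0$. Since $h(t)\ge\psi(\sqrt t)^2\Pr(g\ge1)$, admissibility gives
\begin{equation}\label{eq:growth}
\sigma(x)^2\le7h(t)\,(1+x^2/t)\qquad(x\in\mathbb R,\ t>0).
\end{equation}
Thus, for centred Gaussian $z_i$ of variances $t_i>0$, the subexponential norm of $\sigma(z_i)\sigma(z_j)/\sqrt{h(t_i)h(t_j)}$ is bounded by an absolute constant.

Let $\bar K^{(l+1)}$ be the conditional mean of $K^{(l+1)}$ given the earlier layers, that is, the right side of \eqref{eq:kernel}. Call layer $l$ \emph{good} if
\[
(1-\delta)\bar K^{(l)}\le K^{(l)}\le(1+\delta)\bar K^{(l)}\quad\text{entrywise},
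\]
and put $\Lambda=(1+\delta)/(1-\delta)$. As long as all layers are good, their entries are positive, and \eqref{eq:drift} and \eqref{eq:product} hold with the right sides multiplied by $\Lambda$. Let $\beta_0<1$ be the coefficient in \eqref{eq:drift}, and let $\Phi_0<1$ be the maximum of $\Phi$ on $[0,1/(R_*(\lambda)+\varepsilon)]$. Fix $\delta\in(0,1)$ so small that
\[
\beta=\Lambda\beta_0<1,\qquad\Lambda^{-1}>\sqrt{\Phi_0},\qquad\frac2{\pi\Lambda}\ge\lambda^2 .
\]
If layers $1,\dots,l$ are good, then $\cR_l\le C_1+\beta^l\cR_0$ with $C_1=C_1(\lambda,\varepsilon)$. If layers $1,\dots,L$ are good, then also $\Phi(\bar\mu_L)\ge\Lambda^{-1}\cR_0^{-1/L}$. This exceeds $\Phi_0$ when $L\ge2\log\cR_0/\log(1/\Phi_0)$, and then $\bar r_L\le R_*(\lambda)+\varepsilon$.

It remains to bound the conditional probability that layer $l+1$ is not good when layers $1,\dots,l$ are. For this we need a lower bound on correlations that does not depend on $l$. Write $F(K)=K/\max_iK_{ii}$. In \eqref{eq:entry}, the ratio $t_i/h_i$ is largest at a node of largest variance, where $h_i$ is largest too. Also, $A$ is stochastic, so it does not increase the largest variance. Therefore, entrywise,
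\[
F(\bar K^{(l+1)})\ge\tfrac2\pi\,A\,F(K^{(l)})\,A^\top .
\]
Each good layer loses at most a further factor $\Lambda$, so
\begin{equation}\label{eq:harnack}
F(\bar K^{(l+1)})\ge\lambda^{2j}A^jF(K^{(l+1-j)})(A^j)^\top\qquad(1\le j\le l+1).
\end{equation}
Let $k$ be the least integer with $\lambda^k\le\nu_*/2$. Then $\lambda^{2k}\ge\lambda^2\nu_*^2/4$. The spectral decomposition gives $|(A^k)_{ab}/\nu_b-1|\le\lambda^k/\nu_*$, so $(A^k)_{ab}\ge\nu_b/2$.

If $l+1\le k$, take $j=l+1$ in \eqref{eq:harnack}: all entries are at least $\lambda^{2k}\varphi$. Otherwise take $j=k$. Since $T(F(K))\ge\nu_*$ for every $K$, and $\cR_0\le1/\varphi$, all entries are at least
\[
\frac{\lambda^{2k}}4\,M\big(F(K^{(l+1-k)})\big)\ge\frac{\lambda^{2k}\nu_*}{4\cR_{l+1-k}}\ge\frac{\lambda^{2k}\nu_*\varphi}{4(1+C_1)} .
\]
In both cases, every correlation of $\bar K^{(l+1)}$ is at least $c_1\nu_*^3\varphi$, with $c_1=c_1(\lambda,\varepsilon)>0$. Apply Bernstein's inequality to each entry with $x=\delta c_1\nu_*^3\varphi$. Layer $l+1$ fails to be good with conditional probability at most $2N^2\exp(-c\nu_*^6\varphi^2d)$. Summing over the first layer that fails completes the proof. \qed

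\subsection{Proof of Theorem~\ref{thm:narrow}}

Put $e_l=1/\mu_l-1$, so that $\Nrank(K^{(l)})\le1+e_l$. Take $c\le1/76$. Condition on the first $l$ layers, and suppose that $b=\lambda\sqrt{e_l}\le c$.

Let $z$ be a column of $AX^{(l)}W^{(l)}$ and let $\bar z=\sum_i\nu_iz_i$. Write $t_i$ for the variance of $z_i$ and $t_0>0$ for that of $\bar z$, and put $b_i^2=\E(z_i-\bar z)^2/t_0$. The proof of Proposition~\ref{prop:step}(a) gives $\sum_i\nu_ib_i^2\le b^2$. Also $h(t_i)\le(1+b_i)^2h(t_0)$. We claim that
\begin{equation}\label{eq:holder}
\E\big(\sigma(z_i)-\sigma(\bar z)\big)^2\le9\,(b_i+b_i^2)\,h(t_0).
\end{equation}
If $b_i\ge1/2$, the left side is at most $(2+b_i)^2h(t_0)$, which suffices. If $b_i<1/2$, the angle between $z_i$ and $\bar z$ in $L^2$ is at most $\arcsin b_i$. Their correlation $\rho$ thus satisfies $\kappa(\rho)\ge1-b_i$. In addition, $2\sqrt{t_it_0}/(t_i+t_0)\ge1-b_i^2$. By Lemma~\ref{lem:arcsine}, the left side of \eqref{eq:holder} is at most $(b_i+b_i^2)(h(t_i)+h(t_0))$, and the claim follows.

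Consider the random variables
\[
\xi=\frac1{h(t_0)}\sum_i\nu_i\big(\sigma(z_i)-\sigma(\bar z)\big)^2,\qquad\zeta=\frac{\sigma(\bar z)^2}{h(t_0)} .
\]
We have $\E\zeta=1$, and $\E\xi\le18b$ by \eqref{eq:holder}. Since $\sum_i\nu_it_i\le2t_0$, the bound \eqref{eq:growth} shows that their subexponential norms are bounded by an absolute constant. After decreasing $c$ if necessary, with probability at least $1-4e^{-c\delta^2d}$ the average of $\xi$ over the $d$ columns is at most $18b+\delta$, and that of $\zeta$ is at least $1/2$.

Let $Y$ be the matrix with equal rows whose columns take the values $\sigma(\bar z)$. On the above event, in the $\nu$-weighted Frobenius norm,
\[
\|X^{(l+1)}-Y\|^2\le(36b+2\delta)\|Y\|^2 .
\]
The quantity $1-\mu_{l+1}$ is the squared sine of the angle between $X^{(l+1)}$ and the space of matrices with equal rows. Hence $1-\mu_{l+1}\le36b+2\delta\le1/2$. It follows that $e_{l+1}\le1$, so the hypothesis $\lambda\sqrt{e_{l+1}}\le c$ holds again, and that
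\[
e_{l+1}\le72\lambda\sqrt{e_l}+4\delta\le\tfrac12e_l+2592\lambda^2+4\delta .
\]
Iterating from $e_1\le1$ and taking a union bound over the layers proves the theorem. \qed

\section{Limitations}

Our results concern networks at Gaussian initialization, with a fixed aggregation matrix and without biases or normalization layers. They make no claim about trained networks or about accuracy. The constant $R_*(\lambda)$ bounds a harmonic mean over depth, and the constant we obtain for each single layer is much larger. Sharpness is meant in the worst case over graphs with $\eta=1$: an individual graph with $\lambda_2^2>2/\pi$ may still have bounded numerical rank, and we do not claim that the dependence on $\eta$ is optimal. The width required by Theorem~\ref{thm:finite} exceeds the number of nodes.

Finally, a bounded numerical rank means that one direction carries a fixed share of the squared norm. It does not constrain how the remainder is spread. In the weighted example in the proof of Theorem~\ref{thm:sharp}, the remainder is spread evenly over $n-1$ directions, so the entropy-based effective rank is of order $n$ even when the numerical rank is bounded. Theorem~\ref{thm:main} therefore has no counterpart for the effective rank, and at large gain the two relaxations of the rank are not interchangeable.

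\end{document}
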